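# Federated Robust Matrix Completion and PCA Without Communicating the Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated algorithms for robust low rank matrix completion (LRMC) and PCA exchange an $n\times r$ basis, and so cost at least $nr$ numbers per node. We show that this cost can often be avoided when the goal is for every node to obtain its own completed and cleaned columns. We consider an $n\times d$ matrix of rank exactly $r$ and constant incoherence, with its columns split arbitrarily among the nodes. Entries are observed with probability $p\ge\tilde\Omega(r/\min(n,d))$. A fraction $\alpha\le c/r$ of each row and column is corrupted, independently of the sampling. Our protocol uses shared randomness, polynomial time and logarithmically many rounds, and each node exchanges
$$\tilde O\big(r^2/p+\alpha nr+(1-p)n\Lambda\big)$$
bits. Here $\Lambda\le r$ measures the directions that are carried by too few columns at some node. If $pn\ge r^2$, and either $\Lambda=O(1)$ or $p=1$, the cost is $\tilde O(n)$, a factor $r$ below the size of a basis. No bound depends on the condition number. For nodes that are large enough but hold at most half of the columns, we also prove worst-case lower bounds matching the last two terms.

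## 1 Introduction

Robust LRMC and PCA are standard tools for separating foreground from background in video and for filling in corrupted rating matrices. When the columns belong to different nodes, a node may be unable to do this alone, because the outliers of a row can all fall among its columns. Anonymous (2026) addressed this difficulty by merging quantile sketches across nodes. Their algorithm, Gen-AltGDmin-KLL, lowers the cost of exchanging gradients from order $nr^2$ to order $nr$ per node.

Since $nr$ is the size of the unknown subspace, it looks like a natural limit. However, a node's own data already determine much of what it wants to know. We ask whether it can pay only for the remainder, even though nobody knows in advance which of its entries are wrong. We show that it can, up to a setup cost of $\tilde O(r^2/p)$.

### 1.1 Problem Setting and Assumptions

The data are
$$Y=\Pi_\Phi(\Theta^*+S^*),$$
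where $\Theta^*\in\mathbb R^{n\times d}$ has rank $r$, $S^*$ contains the outliers, and $\Pi_\Phi$ sets entries outside the observed set $\Phi$ to zero. Robust PCA is the case in which every entry is observed. We write the reduced SVD as $\Theta^*=U^*\Sigma^*V^{*\top}$ and its condition number as $\kappa$. The data are scaled so that the entries of $\Theta^*$ lie in $[-1,1]$.

**Table 1:** *Comparison for constant $\mu$, without logarithmic factors. The first two rows are from Anonymous (2026). They assume constant $\kappa$, and they also deliver $U^*$ to the center.*

| Algorithm | Communication per node | Required $p\min(n,d)$ | Outlier tolerance |
|---|---|---|---|
| Federated FactGD, equal split | $nr^2$ | $r^2$ | $1/(Lr^{3/2})$ |
| Gen-AltGDmin-KLL | $n\max(r,L)$ | $r^2$ | $1/r^{3/2}$ |
| **Theorem 2.2** | $r^2/p+\alpha nr+(1-p)n\Lambda$ | $r$ | $1/r$ |
| **Corollary 2.1** ($\Lambda=O(1)$ or $p=1$) | $n$ | $r^2$ | $1/r$ |

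**Notation.** Let $N=\max(n,d)$. Row $j$ of a matrix $X$ is $x^j$, viewed as a column vector, and column $k$ is $x_k$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and largest-entry norms. The letters $c,C$ denote numerical constants that may change between uses. For accuracy $\epsilon\in(0,1/2]$, the symbols $\tilde O,\tilde\Omega$ hide powers of $\log(N/\epsilon)$.

**Assumption 1 (Incoherence).** The rows of $U^*$ have norm at most $\mu\sqrt{r/n}$, and those of $V^*$ have norm at most $\mu\sqrt{r/d}$.

**Assumption 2 (Sampling).** Each entry belongs to $\Phi$ independently with probability $p$.

**Assumption 3 (Outliers).** $S^*$ has at most $\alpha d$ nonzeros per row and $\alpha n$ per column. Their positions and values are arbitrary, but do not depend on $\Phi$ or on the protocol's randomness.

This is the model of Yi et al. (2016) and Cherapanamjeri et al. (2017). Anonymous (2026) counts outliers among the observed entries, and uses an incoherence condition that implies ours with $\mu\kappa$ in place of $\mu$.

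**Federation.** The sets $\mathcal S_1,\dots,\mathcal S_L$ form an arbitrary partition of the columns, and node $\ell$ holds the block $Y_{(\ell)}$. Nodes communicate only with a center. All parties know $n,d,r,\mu,p,\alpha,\epsilon$ and share a random string. Node $\ell$ must output an estimate of $\Theta^*_{(\ell)}$, which also gives its observed outliers by subtraction. Communication is counted in bits. Local computation uses real arithmetic and exact SVDs.

**Rare columns.** For $k\in\mathcal S_\ell$, the *local leverage* $\tau_k$ is the $k$-th diagonal entry of the projector onto the row space of $\Theta^*_{(\ell)}$. Let $\tau_0=c_0p/\log N$ for a small numerical constant $c_0$. Column $k$ is *rare* if $\tau_k>\tau_0$. Define
$$\Lambda_\ell=\sum_{k\in\mathcal S_\ell:\ \tau_k>\tau_0}\tau_k\le r,\qquad \Lambda=\min\Big(r,\sum_\ell\Lambda_\ell\Big).$$
The protocol is not given these quantities.

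**Remark (large and small nodes).** Suppose a node's block is itself incoherent, so that $\tau_k\le\mu^2r/|\mathcal S_\ell|$. Then $\Lambda_\ell=0$ as soon as $p|\mathcal S_\ell|\ge C\mu^2r\log N$. A node with one column has $\Lambda_\ell\le1$. Nodes may differ in size, local rank and covariance.

### 1.2 Related Work

Centralized guarantees include Candès et al. (2011), Netrapalli et al. (2014), Yi et al. (2016) and Cherapanamjeri et al. (2017). The last of these tolerates an outlier fraction of order $1/(\mu^2r)$, with a sampling rate quadratic in $r$. Without outliers, a rate linear in $r$ is known for convex methods (Chen, 2015) and nonconvex methods (Cai et al., 2026).

The closest federated results are Abbasi & Vaswani (2025) for LRMC and Anonymous (2026) for its robust version. Both send $n\times r$ matrices in every iteration. Boutsidis et al. (2016) prove that order $nr$ words per node are needed in the worst case for distributed PCA, where the output is the subspace. Our task differs because a node's output is largely determined by its own input.

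Our initialization solves a random submatrix and extends the answer by regression, in the spirit of Mackey et al. (2015) and Rahmani & Atia (2017). Mardani et al. (2013) recover a compressed sparse matrix in the presence of a low rank one. Sharan et al. (2018) approximate anomaly scores of whole data points from small sketches. These last two works assume that no entries are missing.

Our iterations build on four known ideas: coding with side information (Slepian & Wolf, 1973), compressing differences (Mishchenko et al., 2019), merging linear sketches of updates (Rothchild et al., 2020), and preconditioning by local Hessians (Shamir et al., 2014). Thresholding by both rows and columns is due to Yi et al. (2016). Obtaining row thresholds from merged summaries is due to Anonymous (2026).

### 1.3 Contributions

Under Assumptions 1–3, we give a protocol whose cost adapts to what each node lacks (Theorem 2.2). For constant $\mu$, the cost never exceeds $\tilde O(nr)$ per node. It falls to $\tilde O(n)$ when $pn\ge r^2$ and either $\Lambda=O(1)$ or $p=1$. To our knowledge, this is the first guarantee for federated robust LRMC that costs less than one basis while allowing the outliers of a row to concentrate at one node. Theorem 2.3 gives the corresponding lower bound.

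**Novelty.** (1) The global iterate is never formed. It exists only as a sum of shares held by the nodes, and each node receives a short sketch of it.

(2) A short sketch gives a very noisy copy of the iterate. We modify the gradient step so that it cancels this noise exactly in every direction that the node samples well. The modified step stays close to the ordinary one, so it still converges at a constant rate.

(3) Different nodes lack different directions, and their sampling patterns are private. Nested sketches and one change of basis allow a single upload from each node to serve all the others.

## 2 Federated Robust LRMC and PCA

### 2.1 More Notation and Definitions

For a large numerical constant $C_1$, set
$$\delta=\tfrac1{100},\qquad \beta=\frac{10^{-6}}{\mu^2r},\qquad \zeta=(\epsilon/N)^{C_1},\qquad T=\lceil2\log_2(1/\zeta)\rceil,$$
$$h=\Big\lceil\frac{C\mu^2rT\log N}{p}\Big\rceil,\qquad s_0=4\beta ph,\qquad s_c=\lceil2\alpha pn+C\log N\rceil,\qquad s_g=2\beta pd.$$
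Every transmitted real number is rounded to a multiple of $\zeta^2$.

The matrices $\mathrm{Left}_\theta(M)$ and $\mathrm{Right}_\theta(M)$ contain the left and right singular vectors of $M$ whose singular values exceed $\theta$. The operator $\mathcal H_s$ keeps the $\lfloor s\rfloor$ entries of largest magnitude in each column. The operator $\mathrm{clip}_a$ projects each entry onto $[-a,a]$.

The following functions are applied to symmetric matrices through their eigenvalues:
$$\phi(\lambda)=\begin{cases}1/\lambda,&|\lambda-1|\le\delta,\\1,&\text{otherwise,}\end{cases}\qquad \psi(\lambda)=\begin{cases}1/\lambda,&\lambda\ge1/2,\\0,&\text{otherwise,}\end{cases}$$
$$f(\lambda)=1-\lambda\phi(\lambda)=(1-\lambda)\,\mathbf 1\{|\lambda-1|>\delta\}.$$

**Row trimming.** Divide the rows into at most $1+2\alpha n/\beta$ fixed groups, each with at most $\beta/\alpha$ rows. Let $S'$ be a distributed matrix with entries in $[-2,2]$. Consider the levels $2,1,\frac12,\dots,2^{-T}$. For each group and level, every node reports how many of its entries exceed that level in magnitude. For each group, the center returns the smallest level whose total count is at most $2s_g$. The nodes keep only the entries above this level. We call the result $\mathrm{Trim}(S')$.

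### 2.2 Initialization: learning the row space

The row space of $\Theta^*$ can be learned from $h$ of its rows. Algorithm 1 does this, and also decides how long a sketch each node needs in each direction.

**Algorithm 1 (Initialization)**

1. **Nodes.** Clip the observations to $[-1,1]$. From the shared string, draw uniform subsets $\mathcal I\subseteq[n]$ and $\mathcal J\subseteq[d]$ of size $h$. Send the observed entries in $\mathcal I\times\mathcal J$.
2. **Center.** Compute the estimate $\hat\Theta_0$ of $\Theta^*_{\mathcal I,\mathcal J}$ given by Lemma A.1. Broadcast $\hat U=\mathrm{Left}_{\zeta^{1/2}}(\hat\Theta_0)$.
3. **Node $\ell$.** Starting from $\hat B_\ell=0$, repeat $T$ times:
$$R\leftarrow\Pi_\Phi(Y_{\mathcal I,\mathcal S_\ell}-\hat U\hat B_\ell),\qquad \hat B_\ell\leftarrow\hat B_\ell+p^{-1}\hat U^\top(R-\mathcal H_{s_0}(R)).$$
Set $O_\ell=\mathrm{Right}_{\zeta^{1/4}}(\hat B_\ell)$. It has $r_\ell$ columns, and rows $o^k$ for $k\in\mathcal S_\ell$.
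4. **Node $\ell$.** For $j\notin\mathcal I$, define
$$G_{\ell j}=\frac1p\sum_{k\in\mathcal S_\ell:\ (j,k)\in\Phi}o^ko^{k\top},\qquad \Gamma_\ell=\sum_{j\notin\mathcal I}|f|(G_{\ell j}).$$
Rotate the basis $O_\ell$ so that $\Gamma_\ell$ is diagonal. Send $\hat B_\ell O_\ell$ and the sketch lengths
$$m_{\ell i}=\big\lceil C\big((\Gamma_\ell)_{ii}+p^{-1}s_c\log N\big)\big\rceil,\qquad i\le r_\ell.$$
5. **Center.** Set $A=\mathrm{Right}_{\zeta^{1/8}}([\hat B_1O_1,\dots,\hat B_LO_L])$. It has $\hat r$ columns, row blocks $A_\ell$, and rows $a_\ell^i$. Sort all the lengths as $m_{(1)}\ge m_{(2)}\ge\cdots$. By a QR factorization, rotate the columns of $A$ so that the $b$-th row in this order is supported on the first $b$ coordinates, for every $b$. Send $A_\ell$ and $m_{(1)},\dots,m_{(\hat r)}$ to node $\ell$.

### 2.3 Iterations: descent on a shared iterate

In this subsection, all data matrices are restricted to the rows outside $\mathcal I$. Node $\ell$ keeps a local estimate $X_\ell$ and a share $Z_\ell$, each with $r_\ell$ columns. The global iterate is
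$$W=\sum_\ell Z_\ell A_\ell.$$

**Algorithm 2 (Sketched descent)**

Set all $X_\ell=Z_\ell=0$, and repeat the following steps $T$ times.

1. **Nodes.** Draw a fresh shared matrix $H$ of independent uniform signs. Let $H_m$ denote its first $m$ rows. For each $b\le\hat r$, node $\ell$ sends $H_{m_{(b)}}$ times column $b$ of $Z_\ell A_\ell$.
2. **Center.** Add the messages. Send $H_{m_{\ell i}}Wa_\ell^i$, for $i\le r_\ell$, to node $\ell$.
3. **Node $\ell$.** With $x_i$ denoting column $i$ of $X_\ell$, form the matrix $\tilde X_\ell$ with columns
$$\tilde x_i=x_i+m_{\ell i}^{-1}H_{m_{\ell i}}^\top H_{m_{\ell i}}(Wa_\ell^i-x_i).$$
Set $R_\ell=\Pi_\Phi(Y_{(\ell)}-\tilde X_\ell O_\ell^\top)$ and $S'_{(\ell)}=\mathrm{clip}_2(\mathcal H_{s_c}(R_\ell))$.
4. **All parties.** Compute $\hat S=\mathrm{Trim}(S')$.
5. **Node $\ell$.** Set $\nabla_\ell=p^{-1}(R_\ell-\hat S_{(\ell)})O_\ell$. Update each row by
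$$z_\ell^j\leftarrow\tilde x_\ell^j+\phi(G_{\ell j})\nabla_\ell^j,\qquad x_\ell^j\leftarrow\tilde x_\ell^j+\psi(G_{\ell j})\nabla_\ell^j.$$

**Output.** $\hat\Theta_{(\ell)}$ equals $\hat U\hat B_\ell$ on the rows in $\mathcal I$, and $X_\ell O_\ell^\top$ on the other rows.

The center can carry out step 2 because of the rotation in Algorithm 1. If $a_\ell^i$ has a nonzero $b$-th coordinate, then $m_{(b)}\ge m_{\ell i}$, so the required part of $Hw_b$ has been uploaded.

### 2.4 Theoretical Guarantees

We begin with the case in which the rank disappears from the cost.

**Corollary 2.1 (Communication $\tilde O(n)$).** *In the setting of Theorem 2.2 below, suppose that $\mu=O(1)$ and $pn\ge r^2$, and that either $\Lambda=O(1)$ or $p=1$. Then every node sends and receives $\tilde O(n)$ bits.*

**Theorem 2.2 (Arbitrary partitions).** *Let Assumptions 1–3 hold with*
$$\alpha\le\frac{10^{-6}}{\mu^2r},\qquad p\ge\frac{C\mu^2r\log N\,\log(N/\epsilon)}{\min(n,d)}.$$
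*For every partition, the following hold with probability at least $1-1/N$. Algorithms 1 and 2 use $O(\log(N/\epsilon))$ rounds and time polynomial in $N$ and $\log(1/\epsilon)$. Their outputs satisfy $\|\hat\Theta-\Theta^*\|_F\le\epsilon$. Over the whole protocol, node $\ell$*

- *receives $\tilde O\big(\mu^2r^2/p+\mu^2\alpha nr+(1-p)n\Lambda_\ell\big)$ bits, and*
- *sends $\tilde O\big(\mu^4r^2/p+\mu^2\alpha nr+(1-p)n\Lambda\big)$ bits.*

A node whose block has rank $r$ also learns the entire subspace. If $U$ contains the top $r$ left singular vectors of $\hat\Theta_{(\ell)}$, then $\|(I-UU^\top)\Theta^*_{(\ell)}\|_F\le2\epsilon$. Hence $\|(I-UU^\top)U^*\|_F\le2\epsilon/\sigma_r(\Theta^*_{(\ell)})$.

**Theorem 2.3 (Lower bound).** *Let $q=\lceil1/\tau_0\rceil$ and $t\in\{0,\dots,r\}$. Suppose that*
$$\max(1/n,\ q/d)\le\alpha\le1/(2r),\qquad qr\le|\mathcal S_\ell|\le d/2,\qquad\epsilon\le c/r^2.$$
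*Consider any protocol, with unlimited rounds, computation and shared randomness. Suppose it achieves $\|\hat\Theta_{(\ell)}-\Theta^*_{(\ell)}\|_F\le\epsilon$ with probability at least $2/3$ on every instance satisfying Assumptions 1–3 with $\mu=2$, $\kappa\le4$ and $\Lambda_\ell=t$. Then, in the worst case, node $\ell$ receives at least*
$$c\big(\alpha nr+(1-p)nt\big)\log(1/\epsilon)$$
*bits. The same bound holds for the total number of bits sent by the other nodes.*

**Comparisons: advantages and limitations.** Suppose that both theorems apply, $\mu$ is constant and $\alpha pn\ge r$. Then $r^2/p\le\alpha nr$, so the download bound is worst-case optimal up to logarithmic factors for each integer value of $\Lambda_\ell$. The upload bound is already attained with two nodes. At the largest tolerance, $\alpha\asymp1/r$, the condition becomes $pn\gtrsim r^2$. This is the sampling regime of Gen-AltGDmin-KLL.

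We do not prove that the term $r^2/p$ is necessary. The center does not learn $U^*$, and it sees the raw observations in one $h\times h$ submatrix. Local computation is polynomial, but heavier than in AltGDmin. The results do not cover dense noise, or outliers chosen after seeing $\Phi$. We report no experiments.

## 3 Proof Outline

**Initialization.** The blocks $O_\ell A_\ell$ form an incoherent orthonormal matrix $\hat V$ with $\Theta^*\approx\Theta^*\hat V\hat V^\top$ (Lemmas A.1 and A.2). What remains is a robust regression problem for $W^*=\Theta^*\hat V$.

**Analyzing the update.** A gradient step would multiply the error in row $j$ at node $\ell$ by $I-G_{\ell j}$. Our step multiplies it by $f(G_{\ell j})$. These matrices differ by at most $\delta$, so the sum over nodes still contracts. In addition, $f(G_{\ell j})$ vanishes on all well sampled directions. The total weight of the other directions is $\operatorname{tr}\Gamma_\ell$, which is controlled by the rare columns (Lemma A.3).

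**Analyzing the sketch.** Sketch noise enters only through those other directions and through the entries selected as outliers. Each column has at most $s_c$ selected entries, and $\sum_ko^ko^{k\top}=I$. The selected entries therefore put weight at most $s_c/p\approx\alpha n$ on any direction. This explains the lengths $m_{\ell i}$ (Lemma A.4).

**Completing the argument.** The sketch noise is proportional to the distance between the global iterate and the local estimates. A weighted sum of the global and local errors halves in expectation at each iteration (Lemma A.5).

## References

- A. A. Abbasi and N. Vaswani. Efficient federated low rank matrix completion. *IEEE Trans. Inf. Theory*, 2025.
- Anonymous. Provably communication-efficient federated robust matrix completion and PCA. Submission to ICLR 2027, 2026.
- C. Boutsidis, D. Woodruff, and P. Zhong. Optimal principal component analysis in distributed and streaming models. *STOC*, 2016.
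- J.-F. Cai, X. Lu, and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.
- E. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? *J. ACM*, 2011.
- Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2015.
- Y. Cherapanamjeri, K. Gupta, and P. Jain. Nearly optimal robust matrix completion. *ICML*, 2017.
- L. Mackey, A. Talwalkar, and M. Jordan. Distributed matrix completion and robust factorization. *JMLR*, 2015.
- M. Mardani, G. Mateos, and G. Giannakis. Recovery of low-rank plus compressed sparse matrices with application to unveiling traffic anomalies. *IEEE Trans. Inf. Theory*, 2013.
- K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
- Y. Nakatsukasa. Fast and stable randomized low-rank matrix approximation. arXiv:2009.11392, 2020.
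- P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain. Non-convex robust PCA. *NeurIPS*, 2014.
- M. Rahmani and G. Atia. High dimensional low rank plus sparse matrix decomposition. *IEEE Trans. Signal Process.*, 2017.
- D. Rothchild et al. FetchSGD: Communication-efficient federated learning with sketching. *ICML*, 2020.
- O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
- V. Sharan, P. Gopalan, and U. Wieder. Efficient anomaly detection via matrix sketching. *NeurIPS*, 2018.
- D. Slepian and J. Wolf. Noiseless coding of correlated information sources. *IEEE Trans. Inf. Theory*, 1973.
- J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 2011.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
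- X. Yi, D. Park, Y. Chen, and C. Caramanis. Fast algorithms for robust PCA via gradient descent. *NeurIPS*, 2016.

## A Proving Theorem 2.2

The hypotheses of the theorem hold throughout Appendices A and B. They imply $T\le h\le\min(n,d)$ and $1/p\le N$, and they force $N$ to exceed a large constant. Clipping replaces $S^*$ by another fixed matrix whose support is no larger. We may therefore assume $\|S^*\|_{\max}\le2$.

We write $\mathrm{ng}$ (negligible) for any quantity of norm at most $N^C\zeta^c$, where these constants do not depend on $C_1$. By taking $C_1$ large, each such quantity below is at most $(\epsilon/N)^{10}$. The abbreviation w.h.p. means with probability at least $1-N^{-3}$.

We use two standard inequalities (Tropp, 2011; 2012). They apply in dimensions at most $N$, including to scalars, and each fails with probability at most $N^{-10}$.

- **Bernstein.** Let the $M_i$ be independent and centered, with $\|M_i\|\le b$. Suppose $\|\sum\mathbb EM_iM_i^\top\|$ and $\|\sum\mathbb EM_i^\top M_i\|$ are at most $v$. Then $\|\sum M_i\|\le C(\sqrt{v\log N}+b\log N)$.
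- **Chernoff.** Let $0\preceq M_i\preceq bI$ be independent, or sampled uniformly without replacement, and let $M=\sum M_i$. Then $\|M\|\le2\max(\|\mathbb EM\|,Cb\log N)$. If $\lambda_{\min}(\mathbb EM)\ge Cb\log N$, then also $\lambda_{\min}(M)\ge\lambda_{\min}(\mathbb EM)/2$.

### A.1 Main Lemmas

Let $\nu=2\mu^2r/h$ and $\eta=1/300$.

**Lemma A.1 (The small submatrix).** *Let $\Theta_0\in[-1,1]^{h\times h}$ have left and right singular vector matrices whose rows have squared norm at most $\nu$. Let $S_0$ be fixed, with at most $\eta/\nu$ nonzeros per row and column. Given a rounded Bernoulli$(p)$ sample of $\Theta_0+S_0$, a polynomial-time algorithm returns $\hat\Theta_0$ with $\|\hat\Theta_0-\Theta_0\|\le\zeta$ w.h.p.*

**Lemma A.2 (Initialization).** *Let $\hat V$ have row blocks $O_\ell A_\ell$. The following hold w.h.p.*

1. *$\hat U\hat B_\ell=\Theta^*_{\mathcal I,\mathcal S_\ell}+\mathrm{ng}$, $r_\ell\le r$, and $\|o^k\|\le\sqrt{\tau_k}+\mathrm{ng}$, for all $\ell$ and $k$.*
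2. *$\hat r\le r$, $\ \sum_\ell A_\ell^\top A_\ell=I+\mathrm{ng}$, and $\Theta^*=\Theta^*\hat V\hat V^\top+\mathrm{ng}$.*
3. *$\|\hat v^k\|^2\le2\mu^2r/d$ for all $k$, and $\|\sum_\ell A_\ell^\top G_{\ell j}A_\ell-I\|\le\delta$ for all $j\notin\mathcal I$.*
4. *$\Pi_\Phi(S^*)$ has at most $s_c$ nonzeros in each column and at most $s_g$ in each group of rows.*

**Lemma A.3 (Sketch lengths).** *Let $\omega=(1-p)n+p^{-1}\log N$. W.h.p., every node satisfies $\operatorname{tr}\Gamma_\ell\le C\omega\Lambda_\ell$ and $\|\Gamma_\ell\|\le C\omega$.*

For the next two lemmas, fix $\Phi$ and an initialization satisfying Lemma A.2, and restrict to rows outside $\mathcal I$. Expectations are over the matrix $H$ of one iteration, given the past. Define
$$D_\ell=WA_\ell^\top-X_\ell,\qquad \Xi_\ell=\tilde X_\ell-WA_\ell^\top,$$
where $\tilde X_\ell$ is computed from unrounded sketches. With $\xi_\ell^j$ denoting the rows of $\Xi_\ell$, let
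$$\chi^2=\sum_{\ell,j}\xi_\ell^{j\top}|f|(G_{\ell j})\,\xi_\ell^j+\frac{2s_c}{p}\sum_\ell\sum_{k\in\mathcal S_\ell}\max_j\langle\xi_\ell^j,o^k\rangle^2.\tag{1}$$

**Lemma A.4 (Sketch noise).** $\mathbb E\chi^2\le10^{-8}\sum_\ell\|D_\ell\|_F^2$.

Let $W^*=\Theta^*\hat V$ and $X_\ell^*=W^*A_\ell^\top$. Define
$$E=W-W^*,\qquad F=\Big(\sum_\ell\|X_\ell-X_\ell^*\|_F^2\Big)^{1/2},\qquad\Psi=\|E\|_F+F/50.$$

**Lemma A.5 (Contraction).** *After one iteration, $\mathbb E\Psi^+\le\Psi/2+\mathrm{ng}$.*

### A.2 Proof of Theorem 2.2 and Corollary 2.1

**Accuracy.** Initially $\Psi\le2N$. Lemma A.5 gives $\mathbb E\Psi\le2N\cdot2^{-T}+\mathrm{ng}=\mathrm{ng}$ after $T$ iterations. By Markov's inequality, $F\le\epsilon/2$ w.h.p. Lemma A.2 gives $\Theta^*_{(\ell)}=X_\ell^*O_\ell^\top+\mathrm{ng}$ outside $\mathcal I$, and negligible error on $\mathcal I$. Thus $\|\hat\Theta-\Theta^*\|_F\le\epsilon$.

**Rounds and precision.** Initialization takes two rounds, as does each iteration. All matrices have polynomial size. An iteration increases a bound on the stored numbers by a factor of at most $N^C$. Every transmitted number therefore fits in $O(T\log N)=\tilde O(1)$ bits.

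**Communication.** W.h.p., the set $\mathcal I\times\mathcal J$ contains at most $2ph^2=\tilde O(\mu^4r^2/p)$ observations. Broadcasting $\hat U$ costs at most $hr=\tilde O(\mu^2r^2/p)$ numbers. The rest of the initialization costs $O(r^2)$ numbers per node. Each trimming step costs $\tilde O(1+\mu^2\alpha nr)$ per node.

Note that $rs_c/p=\tilde O(\alpha nr+r/p)$. By Lemma A.3, the number of sketch entries that node $\ell$ receives per iteration is
$$\sum_im_{\ell i}\le\tilde O(\alpha nr+r/p)+C\omega\Lambda_\ell.$$
The number it sends is the sum of the $\hat r$ largest lengths. This is at most
$$\tilde O(\alpha nr+r/p)+C\min\Big(r\max_\ell\|\Gamma_\ell\|,\ \sum_\ell\operatorname{tr}\Gamma_\ell\Big)\le\tilde O(\alpha nr+r/p)+C\omega\Lambda.$$
Since $\Lambda_\ell,\Lambda\le r$, the second summand of $\omega$ contributes only $\tilde O(r/p)$. Summing over the $T$ iterations proves the theorem. Under the hypotheses of the corollary, each of the three terms in the theorem is $\tilde O(n)$. ∎

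## B Proofs of the Lemmas

We need two elementary facts.

**Fact B.1 (Thresholding).** *Let the vector $x$ have at most $s$ nonzeros. Let $\hat x=\mathcal H_s(x+e)$ and $J=\operatorname{supp}x\cup\operatorname{supp}\hat x$. Then $\|\hat x-x\|\le2\|e_J\|$.*

*Proof.* The vector $\hat x$ is a best $s$-sparse approximation of $x+e_J$. Hence $\|\hat x-x-e_J\|\le\|e_J\|$. ∎

**Fact B.2 (Truncation).** *Let $\|\hat M-M\|\le e\le\theta$ and $Q=\mathrm{Left}_\theta(\hat M)$. Let $P$ project onto the column space of $M$. Then $Q$ has at most $\operatorname{rank}M$ columns, and*
$$\|(I-P)Q\|\le e/\theta,\qquad\|(I-QQ^\top)M\|\le2\theta.$$

*Proof.* Weyl's inequality gives the first claim. We can write $Q=\hat MK$ with $\|K\|\le1/\theta$, so $(I-P)Q=(I-P)(\hat M-M)K$. The last claim follows from $\|(I-QQ^\top)\hat M\|\le\theta$. ∎

### B.1 Proof of Lemma A.1

Following Chen (2015), we control entries, rows and columns together. Let
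$$\|D\|_\nu=\max\Big\{\frac{\|D\|_{\max}}{\nu},\ \max_j\frac{\|d^j\|}{\sqrt\nu},\ \max_k\frac{\|d_k\|}{\sqrt\nu}\Big\}.$$
Call a matrix *$a$-flat* if its spectral norm is at most $a$ and its rows have norm at most $a\sqrt\nu$. If $K_1$ is $a_1$-flat and $K_2$ is $a_2$-flat, then
$$\|K_1MK_2^\top\|_\nu\le a_1a_2\|M\|.\tag{2}$$
The projectors $P_0,Q_0$ onto the column and row spaces of $\Theta_0$ are $1$-flat.

Write the sample as the union of $2T$ independent Bernoulli$(p')$ samples, where $1-(1-p')^{2T}=p$. The center does this by drawing the memberships of each observed entry from their conditional distribution. Then $p'\ge p/(2T)\ge C\nu\log N$.

Start from $X=0$ and $\lambda=h$, so that $\|X-\Theta_0\|_\nu\le\lambda$. While $\lambda>\zeta/h$, we use two fresh samples to halve $\lambda$. This takes at most $T$ steps. At the end, $\|X-\Theta_0\|\le\sqrt{h\nu}\,\lambda\le\zeta$.

**Estimates from one sample.** Let $J=\mathrm{clip}_{\nu\lambda}(\Theta_0+S_0-X)$, computed from the rounded data. Then $J=\Theta_0-X+K+K'$. Here $K$ is supported on the outliers with $\|K\|_{\max}\le2\nu\lambda$, and $\|K'\|_{\max}\le\zeta^2$. The rows and columns of $J$ have norm at most $2\sqrt\nu\lambda$.

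For a fresh sample $\Phi'$, put $M=X+\Pi_{\Phi'}(J)/p'$ and $\rho=3\eta\lambda$. For any fixed $1$-flat matrix $Q$, we claim that, with probability at least $1-N^{-8}$,
$$\|M-\Theta_0\|\le\rho\quad\text{and}\quad(M-\Theta_0)Q\text{ is }\rho\text{-flat}.\tag{3}$$
To see this, write $M-\Theta_0=K+K'+(\Pi_{\Phi'}(J)/p'-J)$.

- The rows and columns of $K$ have $\ell_1$ norm at most $2\eta\lambda$. Hence $\|K\|\le2\eta\lambda$, and the rows of $KQ$ have norm at most $2\eta\lambda\sqrt\nu$.
- The rounding term satisfies $\|K'\|\le h\zeta^2\le\eta\lambda\sqrt\nu/2$.
- For the sampling term, Bernstein applies with $b=\nu\lambda/p'$ and $v=4\nu\lambda^2/p'$. It bounds the spectral norm by $\eta\lambda/2$. For one row of the product with $Q$, these parameters are multiplied by $\sqrt\nu$ and $\nu$ respectively, which gives $\eta\lambda\sqrt\nu/2$.

This proves (3). The same argument applies to the transpose.

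**The update.** Form $M_1$ and $M_2$ in this way from the two samples. Using only $M_1$, find symmetric $1$-flat matrices $P,Q$ such that
$$\|(I-P)M_1\|\le2\rho,\qquad\|M_1(I-Q)\|\le2\rho.$$
These are convex feasibility problems. The matrices $P_0,Q_0$ satisfy the displayed bounds with $\rho$ in place of $2\rho$. Shrinking them slightly shows that the feasible sets contain balls of radius $(\zeta/N)^C$. The ellipsoid method therefore finds $P,Q$ in polynomial time.

We have $\|\Theta_0(I-Q)\|\le4\rho$. This matrix is unchanged by left multiplication by $P_0$, so it is $4\rho$-flat. Applying (3) to $M_2$, and arguing symmetrically for $P$, gives
$$M_2Q=\Theta_0+K_1,\qquad PM_2=\Theta_0+K_2^\top,$$
where $K_1$ and $K_2$ are $5\rho$-flat.

Let $R$ be the pseudoinverse of $M_1$ after its singular values below $\rho$ have been discarded. Then
$$\|R\|\le1/\rho,\qquad\|RM_1\|,\ \|M_1R\|\le1,\qquad\|M_1RM_1-M_1\|\le\rho.$$
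Since $\|M_1-\Theta_0\|\le\rho$, it follows that $\|R\Theta_0\|,\|\Theta_0R\|\le2$ and $\|\Theta_0R\Theta_0-\Theta_0\|\le5\rho$.

Set $X^+=(M_2Q)R(PM_2)$, a stabilized generalized Nyström formula (cf. Nakatsukasa, 2020). Then
$$X^+-\Theta_0=P_0(\Theta_0R\Theta_0-\Theta_0)Q_0+K_1(R\Theta_0)Q_0+P_0(\Theta_0R)K_2^\top+K_1RK_2^\top.$$
By (2), $\|X^+-\Theta_0\|_\nu\le(5+10+10+25)\rho=\lambda/2$. A union bound over the steps completes the proof. ∎

### B.2 Proof of Lemma A.2

**Sampling events.** A group of rows contains at most $\beta d$ outliers, and $\beta pd\ge\beta ph\ge C\log N$. Chernoff therefore gives item 4. It also gives the following.

- $\sigma_r(U^*_{\mathcal I})^2\ge h/(2n)$ and $\sigma_r(V^*_{\mathcal J})^2\ge h/(2d)$.
- Each row has at most $2\beta h$ outliers in $\mathcal J$.
- Each column has at most $2\beta h$ outliers in $\mathcal I$, of which at most $s_0$ are observed.

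Thus the singular vector matrices of $\Theta_0=\Theta^*_{\mathcal I,\mathcal J}$ have squared row norms at most $\nu$. Also $2\beta h\le\eta/\nu$, so Lemma A.1 applies.

Let $U_0$ be the left singular vector matrix of $\Theta_0$. Let $\Pi_k$ and $\Pi^j$ be the diagonal observation masks of column $k$ (within $\mathcal I$) and of row $j$. Bernstein gives, for all $j$ and $k$,
$$\|p^{-1}U_0^\top\Pi_kU_0-I\|\le\delta/2,\qquad\|p^{-1}V^{*\top}\Pi^jV^*-I\|\le\delta/2.\tag{4}$$
All these events hold together w.h.p. The rest of the proof is deterministic.

**The broadcast basis.** By Fact B.2, $\hat U=U_0Q+\mathrm{ng}$ for some $Q$ with $Q^\top Q=I+\mathrm{ng}$. Hence the rows of $\hat U$ have squared norm at most $2\nu$. Moreover, $\hat U$ satisfies the first bound in (4) with $\delta$ in place of $\delta/2$.

Let $\Theta^*_{\mathcal I}$ consist of the rows of $\Theta^*$ in $\mathcal I$, and let $B=\hat U^\top\Theta^*_{\mathcal I}$. The singular value bounds give $\Theta^*_{\mathcal I}=\Theta_0K$ and $\Theta^*=K'\Theta^*_{\mathcal I}$, with $\|K\|,\|K'\|\le\sqrt{2N}$. Fact B.2 then yields
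$$\|\Theta^*_{\mathcal I}-\hat UB\|\le N^C\zeta^{1/2},\qquad\Theta^*=K'\hat UB+\mathrm{ng}.\tag{5}$$

**The regressions.** Fix a column $k$, and let $P=p^{-1/2}\Pi_k\hat U$. Let $e$ be the current estimate minus $b_k$. The residual, divided by $\sqrt p$, equals $s-Pe+u$. Here $s$ contains the scaled observed outliers, and $\|u\|\le N^C\zeta^{1/2}$. With $\hat s=\mathcal H_{s_0}(s-Pe+u)$, the update is
$$e^+=(I-P^\top P)e+P^\top(s-\hat s)+P^\top u.$$
Any set of at most $2s_0$ rows of $P$ has total squared norm at most $4s_0\nu/p\le\delta^2$. Fact B.1 gives $\|s-\hat s\|\le2(\|Pe\|+\|u\|)$. Hence $\|e^+\|\le4\delta\|e\|+2\|u\|$.

After $T$ steps, $\|\hat B_\ell-B_{(\ell)}\|\le N^C\zeta^{1/2}$. The row space of $B_{(\ell)}$ lies in that of $\Theta^*_{(\ell)}$. Item 1 now follows from (5) and from Fact B.2, transposed, with $\theta=\zeta^{1/4}$.

**The global basis.** Let $\tilde B$ have blocks $(\hat B_\ell O_\ell)O_\ell^\top$, with the first factor rounded as transmitted. Then $\|\tilde B-B\|\le N^C\zeta^{1/4}$. Each $O_\ell$ has orthonormal columns. So, up to a rotation and the rounding of $A$, we have $\hat V=\mathrm{Right}_{\zeta^{1/8}}(\tilde B)$. Fact B.2 gives
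$$\hat r\le r,\qquad(I-V^*V^{*\top})\hat V=\mathrm{ng},\qquad B(I-\hat V\hat V^\top)=\mathrm{ng}.$$
Together with (5) and $\hat V^\top\hat V=\sum_\ell A_\ell^\top A_\ell$, this proves item 2. Finally,
$$\sum_\ell A_\ell^\top G_{\ell j}A_\ell=p^{-1}\hat V^\top\Pi^j\hat V.$$
Item 3 follows from Assumption 1 and (4), exactly as for $\hat U$. ∎

### B.3 Proof of Lemma A.3

Condition on $\mathcal I$, $\mathcal J$, the observations in the rows $\mathcal I$, and the center's coins. These determine the span of $O_\ell$, and we may assume item 1 of Lemma A.2. The indicators $b_{jk}=\mathbf 1\{(j,k)\in\Phi\}$ for $j\notin\mathcal I$ remain independent Bernoulli$(p)$. The spectrum of $\Gamma_\ell$ is unchanged by rotating $O_\ell$, so we work with the basis before rotation.

**The trace.** Write
$$G_{\ell j}-I=\sum_{k\in\mathcal S_\ell}(b_{jk}/p-1)\,o^ko^{k\top}=K_j+K_j',$$
where $K_j'$ collects the rare columns. Rare columns satisfy $\|o^k\|^2\le2\tau_k$, and the others satisfy $\|o^k\|^2\le2\tau_0$. Bernstein applies to $K_j$ with both parameters equal to $2\tau_0/p$. For small $c_0$, it gives $\|K_j\|\le\delta/2$ for all $\ell,j$.

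Let $Q=-\operatorname{sign}(f(G_{\ell j}))$. Its eigenvalues lie in $\{0,\pm1\}$, so
$$\operatorname{tr}|f|(G_{\ell j})=\langle Q,K_j+K_j'\rangle\le\frac\delta2\operatorname{rank}Q+2\sum_{k\text{ rare}}|b_{jk}/p-1|\,\tau_k.$$
Every nonzero value of $|f|$ exceeds $\delta$. The first term on the right is therefore at most half of the left side.

For each $k$, the sum $\sum_j|b_{jk}/p-1|$ has mean at most $2(1-p)n$, and its terms are at most $1/p$. By Chernoff it is at most $C\omega$. Summing over $j$ gives $\operatorname{tr}\Gamma_\ell\le C\omega\Lambda_\ell$.

**The norm.** Suppose $p\le1/2$. Each column has at most $2pn$ observations by Chernoff, so $\sum_jG_{\ell j}\preceq2nI$. Since $|f(\lambda)|\le1+\lambda$, we get $\|\Gamma_\ell\|\le3n\le6\omega$.

Suppose $p>1/2$. Then $G_{\ell j}\preceq2I$, and so $|f|(G_{\ell j})\preceq I$. Since $|f(\lambda)|\le(\lambda-1)^2/\delta$,
$$\mathbb E|f|(G_{\ell j})\preceq\frac{1-p}{\delta p}\sum_k\|o^k\|^2o^ko^{k\top}\preceq C(1-p)I.$$
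Chernoff gives $\|\Gamma_\ell\|\le C\omega$. ∎

### B.4 Proof of Lemma A.4

Fix a node and drop the index $\ell$. For $a\ge1$, let $K_a=\operatorname{diag}_i(\mathbf 1\{a\le m_i\}/m_i)$. Note that $\sum_aK_a=I$. For a fixed vector $g$, step 3 of Algorithm 2 gives
$$\langle\xi^j,g\rangle=\sum_a\sum_{j'\ne j}H_{aj}H_{aj'}\,(DK_ag)_{j'}.$$
For fixed $j$, the products $H_{aj}H_{aj'}$ are independent uniform signs. Thus $\langle\xi^j,g\rangle$ is a Rademacher sum with variance at most $g^\top Qg$, where
$$Q=\sum_aK_aD^\top DK_a,\qquad Q_{ii}=\|d_i\|^2/m_i.$$
The matrix $Q$ does not depend on $j$.

Expand each $|f|(G_j)$ in its eigenvectors. Since $\Gamma$ is diagonal,
$$\mathbb E\sum_j\xi^{j\top}|f|(G_j)\,\xi^j\le\operatorname{tr}(Q\Gamma)=\sum_i\Gamma_{ii}Q_{ii}.$$
Hoeffding's inequality and a union bound give $\mathbb E\max_j\langle\xi^j,o^k\rangle^2\le C\log N\cdot o^{k\top}Qo^k$. Also $\sum_ko^{k\top}Qo^k=\operatorname{tr}Q$. The node's contribution to $\mathbb E\chi^2$ is therefore at most
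$$\sum_i\frac{\Gamma_{ii}+Cp^{-1}s_c\log N}{m_i}\,\|d_i\|^2\le10^{-8}\|D\|_F^2,$$
when the constant in the definition of $m_i$ is large enough. ∎

### B.5 Proof of Lemma A.5

We first omit negligible terms, and account for them at the end. Write $\bar S=\Pi_\Phi(S^*)$ and $\Delta=p^{-1/2}(\bar S-\hat S)$.

**The sparse estimate.** The residual is
$$R_\ell=\bar S_{(\ell)}-\Pi_\Phi(EA_\ell^\top O_\ell^\top)-\Pi_\Phi(\Xi_\ell O_\ell^\top).$$
Item 3 of Lemma A.2 gives $\|\Pi_\Phi(E\hat V^\top)\|_F^2\le(1+\delta)p\|E\|_F^2$. Apply Fact B.1 to each column, where $|J|\le2s_c$, and use the second term of (1). Clipping can only reduce the error, so
$$p^{-1/2}\|S'-\bar S\|_F\le2\big(\sqrt{1+\delta}\,\|E\|_F+\chi\big).$$

Now consider a group whose selected level $\theta$ is not the lowest level. More than $2s_g$ entries of $S'$ in this group exceed $\theta/2$ in magnitude. More than $s_g$ of them lie outside the support of $\bar S$. Hence $s_g\theta^2$ is at most four times the squared norm of $S'-\bar S$ on the group. At the lowest level, $s_g\theta^2$ is negligible.

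Deleting an entry outside the support of $\bar S$ reduces the error. The entries deleted inside that support have total squared norm at most $s_g\theta^2$ in each group. Therefore $\|\hat S-\bar S\|_F\le3\|S'-\bar S\|_F$, and
$$\|\Delta\|_F\le7\|E\|_F+6\chi.\tag{6}$$
Each row of $\Delta$ has at most $3s_g$ nonzeros. By Cauchy–Schwarz,
$$p^{-1/2}\|\Delta\hat V\|_F\le\sqrt{\frac{6s_g\mu^2r}{pd}}\,\|\Delta\|_F\le\delta\|\Delta\|_F.\tag{7}$$

**The update equations.** Let $P_{\ell j}$ be $p^{-1/2}O_\ell$ with row $k$ set to zero whenever $(j,k)\notin\Phi$. Then $G_{\ell j}=P_{\ell j}^\top P_{\ell j}$. Let $\Delta_\ell^j$ be row $j$ of $\Delta_{(\ell)}$. We have
$$\tilde x_\ell^j-x_\ell^{*j}=A_\ell e^j+\xi_\ell^j,\qquad\nabla_\ell^j=-G_{\ell j}(A_\ell e^j+\xi_\ell^j)+P_{\ell j}^\top\Delta_\ell^j.$$
After the update,
$$z_\ell^j-x_\ell^{*j}=f(G_{\ell j})A_\ell e^j+f(G_{\ell j})\xi_\ell^j+\phi(G_{\ell j})P_{\ell j}^\top\Delta_\ell^j,\tag{8}$$
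$$x_\ell^j-x_\ell^{*j}=Q_{\ell j}(A_\ell e^j+\xi_\ell^j)+\psi(G_{\ell j})P_{\ell j}^\top\Delta_\ell^j,\tag{9}$$
where $Q_{\ell j}$ projects onto the eigenvectors of $G_{\ell j}$ with eigenvalue below $1/2$.

**The global error.** Row $j$ of $E^+$ is obtained by multiplying (8) by $A_\ell^\top$ and summing over $\ell$. Since $\sum_\ell A_\ell^\top A_\ell=I$, this operation does not increase the Euclidean norm. We bound the three resulting terms.

1. We have $\|f(G_{\ell j})-(I-G_{\ell j})\|\le\delta$. With item 3 of Lemma A.2, this gives $\|\sum_\ell A_\ell^\top f(G_{\ell j})A_\ell\|\le2\delta$. The first term contributes at most $2\delta\|E\|_F$.

2. Since $|f(\lambda)|\le1+\lambda$, we have $\sum_\ell A_\ell^\top|f|(G_{\ell j})A_\ell\preceq3I$. By Cauchy–Schwarz,
$$\Big\|\sum_\ell A_\ell^\top f(G_{\ell j})\xi_\ell^j\Big\|^2\le3\sum_\ell\xi_\ell^{j\top}|f|(G_{\ell j})\,\xi_\ell^j.$$
The second term contributes at most $\sqrt3\chi$.

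3. With $\phi$ replaced by $1$, the third term gives $p^{-1/2}\Delta\hat V$, which is bounded in (7). The replacement costs at most $2\delta\|\Delta\|_F$, because $|\phi(\lambda)-1|\sqrt\lambda\le2\delta$. The third term contributes at most $3\delta\|\Delta\|_F$.

Using (6), we obtain $\|E^+\|_F\le0.23\|E\|_F+2\chi$.

**The local errors.** We have $Q_{\ell j}\preceq2|f|(G_{\ell j})$ and $\psi(\lambda)\sqrt\lambda\le\sqrt2$. Equations (9) and (6) give
$$F^+\le\|E\|_F+\sqrt2\chi+\sqrt2\|\Delta\|_F\le11\|E\|_F+10\chi.$$

**Combining the bounds.** We have shown that $\Psi^+\le0.45\|E\|_F+2.2\chi$. Also,
$$\Big(\sum_\ell\|D_\ell\|_F^2\Big)^{1/2}\le\|E\|_F+F\le50\Psi.$$
Lemma A.4 gives $\mathbb E\chi\le0.005\Psi$, and hence $\mathbb E\Psi^+\le0.47\Psi$.

**Negligible terms.** The model error in Lemma A.2, the rounding of sketches and the lowest trimming level enter these estimates additively, with factors at most $N^C$. Rounding $A$ preserves its zero pattern, and all parties use the same rounded matrix. It changes the operator bounds above by $\mathrm{ng}$, and adds $W^*(\sum_\ell A_\ell^\top A_\ell-I)=\mathrm{ng}$ to $E^+$. Thus
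$$\mathbb E\Psi^+\le(0.47+\mathrm{ng})\Psi+\mathrm{ng}\le\Psi/2+\mathrm{ng}.\qquad∎$$

## C Proof of Theorem 2.3

**The low rank matrix.** Let $M\in\mathbb R^{n\times r}$ begin with $\lfloor n/(2r)\rfloor$ stacked copies of $I_r$. At least $n/2$ rows remain. Fill them with independent uniform elements of $3\epsilon\mathbb Z\cap[0,1/r]$. This set has $g\ge\epsilon^{-1/2}$ elements. The rows of $M$ have norm at most $1$, and
$$\frac n{4r}I\preceq M^\top M\preceq\frac{3n}{2r}I.$$

Give node $\ell$ one copy of each of the first $t$ columns of $M$, and $q$ copies of each remaining column. Give the other nodes, jointly, $\lfloor d/(2r)\rfloor\ge q$ copies of every column of $M$. Set all unused columns of $\Theta^*$ to zero.

Every column of $M$ appears at least $d/(4r)$ times, and these multiplicities differ by a factor of at most two. Hence Assumption 1 holds with $\mu=2$, and $\kappa\le\sqrt{12}$. The local leverages at node $\ell$ are $1$, $1/q$ or $0$, so $\Lambda_\ell=t$. When $L=2$, the other node has no rare columns, and so $\Lambda=t$ as well.

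**The outliers.** Among the random rows, fix disjoint sets $I_1,\dots,I_r$ of size $\lfloor\alpha n\rfloor$. At node $\ell$, replace the entries $I_i$ of every copy of column $i$ by zero. There are at most $\alpha n$ outliers per column and at most $q\le\alpha d$ per row. They do not depend on $\Phi$.

**Counting.** Call a random entry of $M$ *hidden* if node $\ell$ observes no uncorrupted copy of it. At least $r\lfloor\alpha n\rfloor$ entries are hidden by outliers. Each random entry in the first $t$ columns is also unobserved with probability $1-p$, independently. A binomial variable is at least the floor of its mean with probability at least $1/2$. So, with probability at least $1/2$, the number of hidden entries is at least
$$m=\max\big\{r\lfloor\alpha n\rfloor,\ \lfloor(1-p)nt/2\rfloor\big\}\ge c\big(\alpha nr+(1-p)nt\big).$$

Condition on $\Phi$, on all random coins, and on the entries that are not hidden. The input of node $\ell$ is now fixed, while the hidden entries remain independent and uniform. If the node receives at most $b$ bits, it has at most $2^{b+1}$ possible outputs. The grid spacing is $3\epsilon$, so each output is correct for at most one assignment of the hidden entries. Therefore
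$$\frac23\le\frac12+2^{b+1}g^{-m}.$$
It follows that $b\ge\frac m2\log_2(1/\epsilon)-4$. Since $m\ge1$ and $\epsilon\le c/r^2$, this is the claimed bound.

The center has no input. The same argument therefore applies when node $\ell$ and the center are treated as one party, which gives the bound on the bits sent by the other nodes. ∎
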